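# Sharp Stability Thresholds for Curated Retraining under Conflicting Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generative model that is repeatedly retrained on real data and on its own outputs, as selected by curators who may disagree. When each curator picks one of $K$ candidates, the known convergence guarantee requires a real-data fraction above $1-1/K$. We show that this threshold is exact for heterogeneous curators. The equilibrium is unique for every positive real-data fraction, but below the threshold there are Luce curators for which retraining fails to converge from almost every initialization. Two small changes remove the threshold. Keeping a fraction $\beta$ of uncurated model samples guarantees local stability at all real-data fractions exactly when $\beta\ge 1/(K-1)$, and less than twice that amount guarantees global convergence. Drawing the pool size from a zero-truncated Poisson law also guarantees global convergence. Without real data, our analysis gives last-iterate convergence to a policy whose $K-1$ samples beat every fixed output with probability at least $1-1/K$.

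## 1 Introduction

Curated retraining models a generative system that learns from its own outputs. The system proposes several candidates, a person keeps one, and the next model is fitted to the kept samples together with some real data (Ferbach et al., 2024).

Let $\mathcal X$ be a finite set of outputs and $\rho$ a real-data distribution with full support. A *population* consists of a random curator $\theta$ and continuous distribution functions $G_\theta(\cdot\mid x)$ on $\mathbb R$. Shown $x_1,\dots,x_n$, the curator draws independent utilities $V_i\sim G_\theta(\cdot\mid x_i)$ and keeps the candidate with the largest one. An *instance* is a choice of $\mathcal X$, $\rho$ and a population. Adding Gumbel noise to scores produces the Luce rule, so two models from the literature are special cases.

- **Noisy Luce.** Candidate $i$ is kept with probability proportional to $e^{R_i}$. The scores $R_i$ are independent, with laws depending on $x_i$ (Zhao et al., 2025, Setting 1).
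- **Mixed Luce.** Candidate $i$ is kept with probability proportional to $e^{r_\theta(x_i)}$, where $r_\theta$ is drawn from a finite set of reward functions (cf. Falahati et al., 2026).

Let $S_n(p)$ be the law of the output kept from $n$ i.i.d. draws from $p$. Suppose a fraction $\alpha$ of the training data is real and a fraction $\gamma_n$ is selected from pools of size $n$. Exact maximum-likelihood retraining is the recursion

$$
p_{t+1}=\Phi(p_t),\qquad \Phi(p):=\alpha\rho+\sum_{n\ge1}\gamma_nS_n(p),\qquad \alpha+\sum_{n\ge 1}\gamma_n=1. \tag{1}
$$

We assume that $\sum_n n^2\gamma_n<\infty$ and that $\gamma_n>0$ for some $n\ge2$. The pool sizes enter through the increasing convex function

$$
H(s):=\sum_{n\ge1}n\gamma_ns^{n-1},\qquad s\in[0,1].
$$

Write $F_{\theta,p}:=\sum_xp(x)G_\theta(\cdot\mid x)$, and let $\mathbb E_x$ denote expectation over $\theta$ and $V\sim G_\theta(\cdot\mid x)$. By symmetry of the candidates,

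$$
\Phi(p)(x)=\alpha\rho(x)+p(x)h_p(x),\qquad h_p(x):=\mathbb E_x\big[H(F_{\theta,p}(V))\big]. \tag{2}
$$

When every pool has size $K$, Zhao et al. (2025) prove convergence to a unique fixed point for $\alpha>1-1/K$. With ten candidates, this asks for more than 90% real data. It has remained open whether disagreeing curators need this much, and whether the equilibrium is even unique with less. We answer both questions.

**Main Results.** Below, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence and logarithms are natural. Our first result is that disagreement never creates a second equilibrium.

**Theorem 1 (Unique Equilibrium).** *If $\alpha>0$, then in every instance $\Phi$ has exactly one fixed point $p_*$.*

The proof is in Appendix A. Whether retraining reaches $p_*$ depends on the curvature of $\log H$.

**Theorem 2 (Failure of Convergence).** *Let $\alpha>0$ and let the pool sizes be bounded. Suppose some $s_0\in(0,1)$ satisfies*

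$$
H(s_0)=1\qquad\text{and}\qquad(\log H)''(s_0)<0 .
$$

*Then there is a noisy Luce instance, and also a mixed Luce instance, in which $(p_t)$ fails to converge for Lebesgue-almost every $p_0$.*

Appendix C gives the construction. For the positive result, we single out pools of one size $K\ge2$, mixed with a fraction $\beta=\gamma_1$ of uncurated model samples:

$$
\Phi(p)=\alpha\rho+\beta p+\gamma S_K(p),\qquad H(s)=\beta+\gamma Ks^{K-1}. \tag{3}
$$

**Theorem 3 (Global KL Contraction).** *Let $\alpha>0$. Suppose that either*

*(a) $H$ is positive and log-convex on $[0,1]$, or*

*(b) $\Phi$ has the form (3) with $\beta\ge\frac1{K-1}+\frac1K$.*

*Then, in every instance and for every $p_0$ with full support,*

$$
D(p_*\|p_t)\le\lambda^t\,D(p_*\|p_0),\qquad \lambda:=1-\alpha\min_x\frac{\rho(x)}{p_*(x)}<1 .
$$

The proof is in Appendix D. Since $p_1\ge\alpha\rho$, convergence holds from every initialization. Neither condition involves the rewards, the number of outputs, or the extent of disagreement.

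## 2 Convergence Guarantees for Curated Retraining

### 2.1 Fixed Pool Sizes

In (3), the term $\beta p$ can represent model outputs that reach the training set without selection. It can also represent a part of the previous training set that is carried over. The loop of Ferbach et al. (2024) and Zhao et al. (2025) is the case $\beta=0$.

**Corollary 1 (Stability Region).** *Consider (3) with $\alpha,\gamma>0$.*

1. *If $\alpha\ge(K-1)\gamma$ or $\beta\ge\frac1{K-1}+\frac1K$, then $p_t\to p_*$ in every instance and from every $p_0$.*
2. *The equilibrium is locally asymptotically stable in every instance if and only if*
$$
\alpha\ge(K-1)\gamma\qquad\text{or}\qquad\beta\ge\frac1{K-1}. \tag{4}
$$
3. *If (4) fails, there are noisy Luce and mixed Luce instances in which almost no trajectory converges.*

The proof is in Appendix E. We note three consequences.

**Exact Real-Data Threshold.** For $\beta=0$, retraining converges in every instance if and only if $\alpha\ge1-1/K$. Zhao et al. (2025) state their finite-pool theorem for noise whose law does not depend on the output, and prove convergence under output-dependent noise only for infinite pools. Corollary 1 determines the threshold for output-dependent noise at every finite $K$.

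**Uncurated Data Stabilizes Training.** The fixed point of (3) depends on the mixture weights only through $\gamma/\alpha$. Adding uncurated samples at a fixed ratio $\gamma/\alpha$ therefore leaves the equilibrium unchanged. For $K=10$, a share of 22% uncurated samples gives global convergence with any positive amount of real data.

**Pairwise Comparisons Are Different.** For $K=2$, the second condition in (4) cannot hold. Convergence in every instance is then equivalent to $\alpha\ge\gamma$, however much uncurated data is kept. With three candidates, $\beta\ge5/6$ suffices for every ratio $\gamma/\alpha$.

### 2.2 Random Pool Sizes

For a fixed pool size and $\beta=0$, the function $\log H$ is strictly concave. Randomizing the pool size can make it affine.

**Corollary 2 (Poisson Pools).** *Let $\alpha\in(0,1)$, and let the pool size be Poisson with any parameter $\nu>0$, conditioned to be positive. Then the conclusion of Theorem 3 holds. It also holds for geometric pool sizes.*

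*Proof.* In the Poisson case, $H(s)=(1-\alpha)\nu e^{\nu s}/(e^\nu-1)$. If $\gamma_n\propto a^{n-1}$ with $a\in(0,1)$, then $H(s)\propto(1-as)^{-2}$. Both functions are positive and log-convex. ∎

With Poisson pools, the uncurated share is at most $\nu/(e^\nu-1)$. This is exponentially smaller than the share required by a fixed pool of comparable size.

## 3 Pluralistic Alignment without Real Data

When users disagree, a natural goal is a policy whose samples, offered as a short list, are rarely beaten by any single alternative. Such policies appear as stable lotteries in social choice (Cheng et al., 2020; Charikar et al., 2025) and as equilibria of multi-player alignment games (Cai and Zheng, 2026). Curated retraining finds one.

**Setup.** Let $W_p(x):=\mathbb E_x[F_{\theta,p}(V)^{K-1}]$ be the probability that a random curator prefers $x$ to all of $K-1$ independent samples from $p$. Since $\sum_xp(x)W_p(x)=1/K$, the quantity

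$$
\operatorname{gap}(p):=\max_xW_p(x)-\frac1K
$$

is nonnegative. We call $p$ *optimal* if its gap is zero.

**Corollary 3 (Last-Iterate Convergence).** *Let $K\ge3$ and $\frac1{K-1}+\frac1K\le\beta<1$. For every population and every $p_0$ with full support, the iterates $p_{t+1}=\beta p_t+(1-\beta)S_K(p_t)$ converge to an optimal policy. Moreover,*

$$
\sum_{t\ge0}\operatorname{gap}(p_t)^3\le C\log\frac1{\min_xp_0(x)},
$$

*where $C$ depends only on $K$ and $\beta$.*

The proof is in Appendix F. From the uniform initialization, at most $C\epsilon^{-3}\log|\mathcal X|$ rounds have gap above $\epsilon$.

## 4 Related Work

Shumailov et al. (2024) and Alemohammad et al. (2024) describe how models degrade when trained on their own samples. Bertrand et al. (2024) prove local stability given enough real data. Ferbach et al. (2024) introduce curation by a single Luce reward, and Zhao et al. (2025) add preference noise. The sufficiency of $\alpha\ge(K-1)\gamma$ in Corollary 1 is a minor extension of the latter's total-variation contraction. Falahati et al. (2026) give conditions under which curation by several rewards preserves diversity. Zhang et al. (2026) and Wei et al. (2026) obtain convergence by mixing in real data, for interacting models and for evolving preferences respectively. Our positive results hold for arbitrary fixed populations and arbitrarily small $\alpha$.

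Several ingredients have precedents. Inequality (7) below says that curation defines a stable game in the sense of Hofbauer and Sandholm (2009). The convexity in ranks behind it is also used by Charikar et al. (2025). For $K=2$ and $\alpha=0$, the update is a discrete replicator dynamic of a zero-sum game, and such dynamics are known to spiral outward (Akin and Losert, 1984; Bailey and Piliouras, 2018). For $K\ge3$ there is a damping term, which Theorem 2 has to overcome.

With infinite pools and $\alpha=\beta=0$, the mixed Luce update is the portfolio algorithm of Cover (1984). Its analysis through the divergence from an optimum goes back to Csiszár and Tusnády (1984). Generating functions for the best of a random number of draws are used in private selection by Papernot and Steinke (2022). The one-sign-change step in Lemma 3 is of the kind used by Karlin and Novikoff (1963) and, for one round of Luce selection, by Phan et al. (2026).

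## 5 Conclusion

With any positive amount of real data, curated retraining has a unique equilibrium, even when curators disagree. For a fixed pool size, we determined exactly which data mixtures make this equilibrium stable for all populations. A small uncurated share or a Poisson pool size gives global convergence.

One range remains open. For $K\ge3$, $\alpha<(K-1)\gamma$ and $\frac1{K-1}\le\beta<\frac1{K-1}+\frac1K$, we prove local stability but not global convergence. Our counterexamples are worst-case constructions, and we give no lower bound on the size of their oscillations. Infinite output spaces and retraining from finite samples also require further work.

## References

- Akin, E. and Losert, V. (1984). Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology*.
- Alemohammad, S. et al. (2024). Self-consuming generative models go MAD. *ICLR*.
- Bailey, J. P. and Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *EC*.
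- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M. and Gidel, G. (2024). On the stability of iterative retraining of generative models on their own data. *ICLR*.
- Cai, Y. and Zheng, W. (2026). Asymptotic universal alignment: A new alignment framework via test-time scaling. Preprint.
- Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A. and Wang, K. (2025). Six candidates suffice to win a voter majority. *STOC*.
- Cheng, Y., Jiang, Z., Munagala, K. and Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*.
- Cover, T. M. (1984). An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*.
- Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1.
- Falahati, A., Mohammadi Amiri, M., Larson, K. and Golab, L. (2026). Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724.
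- Ferbach, D., Bertrand, Q., Bose, A. J. and Gidel, G. (2024). Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*.
- Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *Journal of Economic Theory*.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*.
- Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Papernot, N. and Steinke, T. (2022). Hyperparameter tuning with Rényi differential privacy. *ICLR*.
- Phan, B., Mackey, L. and Alvarez-Melis, D. (2026). Universal bounds for self-normalized Kullback–Leibler estimation. arXiv:2610.12851.
- Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *Comptes Rendus de l'Académie des Sciences*.
- Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. *Nature*.
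- Wei, X., Xie, T., Zhu, D. and Zhang, X. (2026). Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.
- Zhang, Y., Wei, X. and Zhang, X. (2026). When and how human curation backfires: Preference alignment under multi-model self-consuming loop. arXiv:2605.29267.
- Zhao, H., Fu, J. and Pham, T. (2025). Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002.

# Supplementary Materials

## A Rank Coordinates and Proof of Theorem 1

Fix distributions $p,q$ on $\mathcal X$. For each curator, define the nondecreasing function

$$
F_\theta(s):=F_{\theta,p}\big(F_{\theta,q}^{-1}(s)\big),\qquad s\in(0,1),
$$

where $F_{\theta,q}^{-1}$ is the quantile function. If $x\sim q$ and $V\sim G_\theta(\cdot\mid x)$, then $V$ has the continuous distribution function $F_{\theta,q}$. Hence, for bounded measurable $f$,

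$$
\sum_xq(x)\,\mathbb E_x\big[f(F_{\theta,q}(V),F_{\theta,p}(V))\big]=\mathbb E_\theta\int_0^1f(s,F_\theta(s))\,ds. \tag{5}
$$

In particular, $\langle q,h_q\rangle=\int_0^1H=1-\alpha$ for every $q$.

**Lemma 1 (Rank Identities).** *For all $p$ and $q$,*

$$
\langle q-p,h_q\rangle=\mathbb E_\theta\int_0^1H'(s)\,(F_\theta(s)-s)\,ds, \tag{6}
$$

$$
\langle q-p,\;h_p-h_q\rangle\ge0. \tag{7}
$$

*Proof.* Integration by parts gives

$$
\langle p,h_q\rangle=\mathbb E_\theta\int H(F_{\theta,q})\,dF_{\theta,p}=H(1)-\mathbb E_\theta\int_0^1H'(s)F_\theta(s)\,ds .
$$

Likewise $\langle q,h_q\rangle=H(1)-\int_0^1H'(s)s\,ds$. Subtracting proves (6).

By (5), $\langle q-p,h_p\rangle=\mathbb E_\theta\int_0^1[H(F_\theta(s))-H(s)]\,ds$. The left side of (7) therefore equals

$$
\mathbb E_\theta\int_0^1\big[H(F_\theta(s))-H(s)-H'(s)(F_\theta(s)-s)\big]\,ds,
$$

which is nonnegative because $H$ is convex. ∎

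*Proof of Theorem 1.* Brouwer's theorem gives a fixed point. By (2), every fixed point $p$ has full support and satisfies $h_p=1-\alpha\rho/p$. For two fixed points $p$ and $q$, inequality (7) becomes

$$
-\alpha\sum_x\rho(x)\frac{(q(x)-p(x))^2}{p(x)q(x)}\ge0 .
$$

Thus $p=q$. ∎

## B A Descent Lemma and a Tail Lemma

Assume $H(0)>0$ and fix $b\in[0,H(0)]$. Put $\eta:=1-b>0$ and $H_0:=H-b$, which is positive on $(0,1]$. For nondecreasing $F:(0,1)\to[0,1]$, define

$$
J_b(F):=\int_0^1\left[\frac{H_0(s)}{\eta}\log\left(b+\eta\,\frac{H_0(F(s))}{H_0(s)}\right)-H'(s)(F(s)-s)\right]ds .
$$

The integrand is bounded. The next lemma bounds the progress of one round by an average of this one-dimensional functional over curators.

**Lemma 2 (Descent Lemma).** *Let $p$ have full support, and define $F_\theta$ as in Appendix A.*

*(a) If $\alpha>0$ and $q=p_*$, then $D(q\|\Phi(p))\le\lambda D(q\|p)-\mathbb E_\theta J_b(F_\theta)$.*

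*(b) If $\alpha=0$ and $h_q\le1$ on $\mathcal X$, then $D(q\|\Phi(p))\le D(q\|p)-\mathbb E_\theta J_b(F_\theta)$.*

*Proof.* In both cases, $\alpha\rho/q+h_q=1$ on the support of $q$. In case (b), this follows from $\langle q,h_q\rangle=1$.

Fix $x$ in that support. Write $u(x)=p(x)/q(x)$, $s=F_{\theta,q}(V)$ and $\tilde s=F_{\theta,p}(V)$. By (5), $s>0$ almost surely. From (2),

$$
\frac{\Phi(p)(x)}{p(x)}=\frac{\alpha\rho(x)}{\eta q(x)}\left(b+\frac{\eta}{u(x)}\right)+\mathbb E_x\left[\frac{H_0(s)}{\eta}\left(b+\eta\,\frac{H_0(\tilde s)}{H_0(s)}\right)\right].
$$

The weights in front of the two parentheses have total mass

$$
\frac{\alpha\rho(x)/q(x)+h_q(x)-b}{\eta}=1 .
$$

Apply Jensen's inequality to the logarithm, and use $\log(b+\eta/u)\ge-\eta\log u$. Then multiply by $q(x)$ and sum over $x$. By (5) and (6),

$$
D(q\|p)-D(q\|\Phi(p))\ge-\alpha\sum_{x:\,q(x)>0}\rho(x)\log u(x)+\langle q-p,h_q\rangle+\mathbb E_\theta J_b(F_\theta).
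$$

In case (b), the first term vanishes and $\langle q-p,h_q\rangle=1-\langle p,h_q\rangle\ge0$.

In case (a), $\langle q-p,h_q\rangle=\alpha\sum_x\rho(x)(u(x)-1)$. Since $u-1-\log u\ge0$ and $\alpha\rho\ge(1-\lambda)q$, the first two terms sum to

$$
\alpha\sum_x\rho\,(u-1-\log u)\ge(1-\lambda)\sum_xq\,(u-1-\log u)=(1-\lambda)D(q\|p).\qquad∎
$$

For the model (3) with $\beta>0$, take $b=\beta$. Set $k:=K-1$, $y(s):=F(s)/s$ and $\mu(ds):=Ks^k\,ds$, a probability measure on $(0,1)$. Then

$$
J_\beta(F)=\frac\gamma\eta\int\varphi(y)\,d\mu,\qquad \varphi(y):=\log(\beta+\eta y^k)-\eta k(y-1). \tag{8}
$$

Differentiation gives

$$
\varphi'(y)=\eta k\,\frac{y^{k-1}-\eta y^k-\beta}{\beta+\eta y^k},\qquad \varphi(1)=\varphi'(1)=0,\qquad \varphi''(1)=\eta k(\beta k-1). \tag{9}
$$

The function $\varphi$ is negative for large $y$, so a pointwise bound cannot show that $J_\beta\ge0$. We use the monotonicity of $F$ to control how often $y$ is large.

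**Lemma 3 (Tail Lemma).** *In (3), suppose $\frac1k+\frac1K\le\beta<1$. There is $c>0$, depending only on $K,\beta,\gamma$, such that every nondecreasing $F:(0,1)\to[0,1]$ satisfies*

$$
J_\beta(F)\ge c\,e(F)^3,\qquad e(F):=\sup_{0<s<1}\big(F(s)^k-s^k\big)_+ .
$$

*Proof.* The hypothesis forces $k\ge2$.

**Step 1: the tail of $y$.** Let $1\le a<a'$ and suppose $F(s)>a's$. Then $s':=(a'/a)s$ satisfies $s<s'<1$ and $F(s')\ge F(s)>as'$. So dilation by $a'/a$ maps $\{y>a'\}$ into $\{y>a\}$. It multiplies $\mu$-measure by $(a'/a)^K$. Therefore

$$
R(a):=a^K\mu\{y>a\}
$$

is nonincreasing on $[1,\infty)$, with $R(1)\le1$.

**Step 2: one sign change.** The numerator $y^{k-1}-\eta y^k-\beta$ in (9) vanishes at $1$. It increases up to $y=(k-1)/(\eta k)>1$ and then decreases to $-\infty$. Thus $\varphi\ge0$ on $[0,1]$, and on $(1,\infty)$ the derivative $\varphi'$ is first positive and then negative. Consequently,

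$$
\Psi(B):=\int_1^B\varphi'(a)\,a^{-K}\,da
$$

first increases and then decreases. Substituting $a=1/s$ gives

$$
\frac{\Psi(\infty)}{\eta k}=\frac1K\int\frac{\mu(ds)}{\eta+\beta s^k}-\frac1k .
$$

Since $\beta\ge(2K-1)/(Kk)$,

$$
\int(\eta+\beta s^k)\,\mu(ds)=1-\frac{\beta k}{2K-1}\le\frac kK .
$$

The strict form of Jensen's inequality yields $\Psi(\infty)>0$. Hence $\Psi>0$ on $(1,\infty]$.

**Step 3: integration against the tail.** Let $\chi(y):=(1-1/y)^2$ for $y\ge1$, and $\chi(y):=0$ otherwise. The ratio $\Psi/\chi$ is continuous and positive on $(1,\infty)$. Its limits at the two ends are $\varphi''(1)/2>0$ and $\Psi(\infty)>0$, so its infimum $c_0$ is positive.

Put $f:=\varphi-c_0\chi$. Because $\chi'\ge0$, for all $B\in[1,\infty]$ we have

$$
\int_1^Bf'(a)a^{-K}\,da\ge\Psi(B)-c_0\chi(B)\ge0 .
$$

By Step 1, each set $\{a\ge1:R(a)>v\}$ is empty or is an interval starting at $1$. Since $f(1)=0$ and $f'$ is bounded on $[1,\infty)$, Fubini's theorem gives

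$$
\int_{\{y>1\}}f(y)\,d\mu=\int_1^\infty f'(a)a^{-K}R(a)\,da=\int_0^1\int_{\{R>v\}}f'(a)a^{-K}\,da\,dv\ge0 .
$$

Together with $\varphi\ge0$ on $[0,1]$, this proves $\int\varphi(y)\,d\mu\ge c_0\int\chi(y)\,d\mu$.

**Step 4: the supremum.** Suppose $m:=F(s_1)>s_1$, and put $r:=s_1/m$. On $[s_1,m)$ we have $y(s)\ge m/s$. Therefore

$$
\int\chi(y)\,d\mu\ge m^K\int_r^1(1-v)^2Kv^k\,dv\ge m^K(1-r)^3\int_0^1z^2K(1-z)^k\,dz .
$$

The second inequality uses $v=1-(1-r)z\ge1-z$. The last integral equals $2/((K+1)(K+2))$. Finally, $K\le3k$ and $m\le1$ imply

$$
(m^k-s_1^k)^3\le k^3m^{3k}(1-r)^3\le k^3m^K(1-r)^3 .
$$

Take the supremum over $s_1$ and apply (8). ∎

## C Proof of Theorem 2

### C.1 Proof Overview

Let all pool sizes be at most $K$. Then $H$ is a polynomial of degree less than $K$, and $\Phi$ is a polynomial map on the affine hull of the simplex. All derivatives of $\Phi$ are taken on that hull. Since $H(s_0)=1$, the hypothesis reads

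$$
H'(s_0)^2>H''(s_0). \tag{10}
$$

We prove two claims and then transfer the second to the Luce models.

> **Claim 1.** In a noisy or mixed Luce instance, if $D\Phi(p_*)$ has an eigenvalue of modulus greater than one, then almost no trajectory converges.
>
> **Claim 2.** Under (10), some instance has such an eigenvalue.

The eigenvalue will have an imaginary part of size about $\varepsilon H'(s_0)$ and a real part about $1-\varepsilon^2H''(s_0)/2$. Condition (10) says that the rotation outweighs the damping.

### C.2 From an Unstable Eigenvalue to Nonconvergence

Claim 1 follows from a standard stable-set argument (cf. Lee et al., 2016), which we give in full.

Let $A=D\Phi(p_*)$. Split the tangent space into invariant subspaces $E^+\oplus E^-$, corresponding to eigenvalues of modulus greater than one and at most one. Choose $1<a_-<a_+$ and norms such that $|Av|\ge a_+|v|$ on $E^+$ and $|Av|\le a_-|v|$ on $E^-$. Use the maximum norm on the sum. Choose $\tau>0$ with $a_+-\tau>a_-+\tau$, and a closed ball $\mathcal B$ around $p_*$ on which $\|D\Phi-A\|\le\tau$.

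Suppose two trajectories stay in $\mathcal B$, and their difference $v$ satisfies $|v^+|\ge|v^-|$. The next difference $\tilde v$ then satisfies

$$
|\tilde v^+|\ge(a_+-\tau)|v^+|,\qquad|\tilde v^-|\le(a_-+\tau)|v^+| .
$$

The inequality $|v^+|\ge|v^-|$ persists, and $|v^+|$ grows geometrically unless $v=0$. So the closed set $Z$ of points whose trajectories stay in $\mathcal B$ meets each translate of $E^+$ at most once. By Fubini's theorem, $Z$ is null.

By Theorem 1, a convergent trajectory converges to $p_*$, and so it eventually enters $Z$. It remains to show that preimages of null sets under $\Phi$ are null.

Fix $x_0$ and use the coordinates $(p(x))_{x\ne x_0}$. At the point mass $p$ on $x_0$, equation (2) shows that $D\Phi$ is diagonal with entries $h_p(x)$. These are positive in a Luce model. Thus $\det D\Phi$ is a nonzero polynomial, and $\Phi$ is a local diffeomorphism outside a null set. This proves Claim 1.

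### C.3 Constructing an Unstable Instance

**A closed path.** Let $L\ge6$ satisfy $L\equiv2\pmod4$, and put $\omega:=e^{2\pi i/L}$. Define a unit-speed path $\Gamma:[0,\ell]\to\mathbb C$ in three parts. It goes straight from $0$ to $1$, circles the regular polygon $1,\omega,\omega^2,\dots$ counterclockwise $L$ times, and returns straight to $0$. Thus $|\Gamma|\le1$ and $\ell=2+2L^2\sin(\pi/L)$.

The edge from $\omega^a$ to $\omega^{a+1}$ has direction $\omega^{a+(L+2)/4}$. The two radial segments have directions $1$ and $\omega^{L/2}$. Hence $\Gamma'(t)=\omega^{d(t)}$ almost everywhere, for a step function $d$ with values in $\mathbb Z_L$.

The quantity $\operatorname{Im}(\overline{\Gamma'}\Gamma)$ equals $-\cos(\pi/L)$ on the edges and $0$ on the radial segments. Its average is $-\kappa$, where $\kappa:=(1-2/\ell)\cos(\pi/L)$. Since $\kappa\to1$ as $L\to\infty$, by (10) we can fix $L$ such that

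$$
\kappa^2H'(s_0)^2>H''(s_0). \tag{11}
$$

**Balanced labels.** Let $N=L^K$. For $0\le j<N$, let $\sigma(j)$ be the sum of the base-$L$ digits of $j$, modulo $L$. Prouhet's identity (Prouhet, 1851) states that

$$
\sum_{j:\,\sigma(j)=a}P(j)=\frac1L\sum_{j=0}^{N-1}P(j)\qquad\text{for all }a\in\mathbb Z_L\text{ and all polynomials with }\deg P<K. \tag{12}
$$

To check it, let $\zeta\ne1$ be an $L$-th root of unity. The polynomial

$$
\sum_j\zeta^{\sigma(j)}z^j=\prod_{m=0}^{K-1}\sum_{a=0}^{L-1}\zeta^az^{aL^m}
$$

vanishes to order at least $K$ at $z=1$. So $\sum_j\zeta^{\sigma(j)}P(j)=0$, and Fourier inversion gives (12).

**The instance.** For small $\varepsilon>0$, put $w:=N\ell\varepsilon$. Choose an interval $I=[s_1,s_1+w)\subset(0,1)$ with

$$
\frac1w\int_IH=1-\varepsilon^3 .
$$

This is possible because $H$ is continuous and strictly increasing, with $H(s_0)=1$. As $\varepsilon\to0$, both endpoints of $I$ tend to $s_0$.

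Write each $s\in I$ as $s=s_1+\varepsilon(j\ell+t)$ with $0\le j<N$ and $0\le t<\ell$. Give it the label $d(t)+\sigma(j)\in\mathbb Z_L$. Give every point of $[0,1]\setminus I$ the label $\diamond$.

Let $\mathcal X=\mathbb Z_L\cup\{\diamond\}$, and let $A_x$ be the set of points labelled $x$. There is a single curator type, and its utility for $x$ is uniform on $A_x$. Put $q(x):=|A_x|$, so that the utility of a sample from $q$ is uniform on $[0,1]$.

Let $\xi$ be a bounded measurable function of $t$. Applying (12) at each fixed $t$ gives

$$
\int_{A_a}P(s)\xi(t)\,ds=\frac1L\int_IP(s)\xi(t)\,ds\qquad(a\in\mathbb Z_L,\ \deg P<K). \tag{13}
$$

In particular, $q(a)=w/L$ and $h_q(a)=1-\varepsilon^3$. Also $h_q(\diamond)\to\int_0^1H=1-\alpha$ as $\varepsilon\to0$. For small $\varepsilon$ we therefore have $h_q<1$ everywhere. Define

$$
\rho:=q\,(1-h_q)/\alpha .
$$

This is positive, and it sums to one because $\langle q,h_q\rangle=1-\alpha$. By (2), $q$ is the fixed point $p_*$.

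**The eigenvalue.** Let $\delta(a)=\omega^a$ and $\delta(\diamond)=0$. Then $q\delta$ sums to zero, so it is a complex tangent vector. Let $\Delta(s)$ be the integral over $[0,s]$ of the function that equals $\delta(x)$ on $A_x$. Differentiating (2) gives

$$
D\Phi(q)[q\delta](x)=q(x)h_q(x)\delta(x)+\int_{A_x}H'(s)\Delta(s)\,ds .
$$

Because $\Gamma$ is closed, $\Delta=0$ outside $I$ and $\Delta(s)=\varepsilon\omega^{\sigma(j)}\Gamma(t)$ inside $I$. On $A_a$, this equals $\omega^a\varepsilon\,\overline{\Gamma'(t)}\,\Gamma(t)$. Also $\varepsilon\overline{\Gamma'}\Gamma=\overline{\Delta'}\Delta$. By (13), $q\delta$ is an eigenvector with eigenvalue

$$
z=1-\varepsilon^3+\frac1w\int_IH'\,\overline{\Delta'}\,\Delta .
$$

We have $\operatorname{Re}(\overline{\Delta'}\Delta)=\frac12(|\Delta|^2)'$ and $|\Delta|\le\varepsilon$, and $\Delta$ vanishes at both ends of $I$. Integration by parts yields

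$$
\operatorname{Re}z=1-\varepsilon^3-\frac1{2w}\int_IH''|\Delta|^2\ge1-\varepsilon^3-\frac{\varepsilon^2}2\sup_IH'' .
$$

The function $\operatorname{Im}(\overline{\Delta'}\Delta)$ is nonpositive with average $-\varepsilon\kappa$. So $|\operatorname{Im}z|\ge\varepsilon\kappa\inf_IH'$. Combining the two estimates,

$$
|z|^2\ge1+\varepsilon^2\big(\kappa^2H'(s_0)^2-H''(s_0)\big)+o(\varepsilon^2).
$$

By (11), $|z|>1$ for small $\varepsilon$. This proves Claim 2.

### C.4 Passing to Luce Curators

Fix the instance above. Suppose that polynomial self-maps $\Phi_M$ of its simplex, of degree at most $K$, converge coefficientwise to $\Phi$. Their fixed points converge to $p_*$, by compactness and Theorem 1. Their derivatives at these points then converge to $D\Phi(p_*)$, and so have an eigenvalue of modulus greater than one for large $M$. The coefficients are determined by finitely many choice probabilities, so it suffices to approximate those.

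**Noisy Luce.** Use the scores $R_i=MV_i$, where the $V_i$ are independent and uniform on $A_{x_i}$. Ties have probability zero. As $M\to\infty$, the Luce probabilities therefore converge to those of choosing the largest $V_i$. Claim 1 applies for large $M$.

**Mixed Luce.** Use the outputs $\mathcal X\times\{1,\dots,M\}$ and the real-data law $\rho\otimes U_M$, where $U_M$ is uniform. A random curator has rewards $r_\theta(x,m)=MV_{x,m}$, where the $V_{x,m}$ are independent and uniform on $A_x$.

By symmetry, retraining maps $p\otimes U_M$ to $\Phi_M(p)\otimes U_M$ for a polynomial map $\Phi_M$. The candidates in a pool have distinct second coordinates with probability at least $1-K^2/M$, and their rewards are then independent. Hence $\Phi_M\to\Phi$ coefficientwise.

A fixed point of $\Phi_M$ gives the unique fixed point of the full map. An eigenvalue of $D\Phi_M$ there is an eigenvalue of the full derivative, restricted to an invariant subspace. Finally, by Carathéodory's theorem, a finite mixture of reward functions has the same choice probabilities on all pools of size at most $K$. Claim 1 completes the proof. ∎

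## D Proof of Theorem 3

In case (a), take $b=0$. Convexity of $\log H$ gives

$$
\log\frac{H(F(s))}{H(s)}\ge\frac{H'(s)}{H(s)}\,(F(s)-s),
$$

so $J_0\ge0$. In case (b), take $b=\beta$. Then $J_\beta\ge0$ by Lemma 3.

In either case, Lemma 2(a) gives $D(p_*\|p_{t+1})\le\lambda D(p_*\|p_t)$. Every iterate has full support, so the theorem follows by induction. ∎

## E Proof of Corollary 1

**Enough real data.** The condition $\alpha\ge(K-1)\gamma$ is equivalent to $\beta+K\gamma\le1$. Let $d_t$ be the total variation distance between $p_t$ and $p_*$. Coupling the $K$ candidates independently gives

$$
d_{t+1}\le\beta d_t+\gamma\big(1-(1-d_t)^K\big).
$$

The right side is continuous in $d_t$ and strictly smaller than $d_t$ whenever $d_t>0$. So $d_t$ decreases to zero, which gives both stability and global convergence. Together with Theorem 3(b), this proves part 1.

**Enough uncurated data.** Suppose $\beta\ge1/(K-1)$. Take $q=p_*$ in Appendix A, and let $r:=\max_x|p(x)/p_*(x)-1|$. Then $|F_{\theta,p}-F_{\theta,p_*}|\le rF_{\theta,p_*}$, so $|y-1|\le r$ for every curator.

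By (9), $\varphi''(1)\ge0$. Taylor's theorem and (8) give $J_\beta(F_\theta)\ge-C_1r^3$ for $r\le1/2$, with $C_1$ independent of $\theta$. Pinsker's inequality gives $r\le\sqrt{2D(p_*\|p)}/\min_xp_*(x)$. By Lemma 2(a), for $p$ near $p_*$,

$$
D(p_*\|\Phi(p))\le\Big(\lambda+C_2\sqrt{D(p_*\|p)}\Big)D(p_*\|p).
$$

Since $\lambda<1$, the fixed point is locally asymptotically stable. Thus (4) is sufficient in part 2.

**Neither condition.** Suppose (4) fails. Then $H(0)=\beta<1<\beta+K\gamma=H(1)$, so $H(s_0)=1$ for some $s_0\in(0,1)$. With $k=K-1$ and $\eta=1-\beta$,

$$
H'(s_0)=\frac{\eta k}{s_0},\qquad H''(s_0)=\frac{\eta k(k-1)}{s_0^2},\qquad(\log H)''(s_0)=\frac{\eta k(\beta k-1)}{s_0^2}<0 .
$$

Theorem 2 gives part 3, and with it the necessity of (4) in part 2. ∎

## F Proof of Corollary 3

Here $\alpha=0$ and $h_p=\beta+(1-\beta)KW_p$. A policy $q$ is therefore optimal exactly when $h_q\le1$.

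**Existence.** For $a\in(0,1)$, let $q_a$ be a fixed point of $a\rho+(1-a)\Phi$, where $\rho$ is uniform. It has full support and satisfies $(1-a)h_{q_a}<1$. Every limit point of $q_a$ as $a\to0$ is optimal.

**The bound.** Let $q$ be optimal and let $p$ have full support. Put $k=K-1$. If $F_{\theta,q}(v)<s<1$, then $F_\theta(s)\ge F_{\theta,p}(v)$. Letting $s$ decrease to $F_{\theta,q}(v)$ gives

$$
F_{\theta,p}(v)^k-F_{\theta,q}(v)^k\le e(F_\theta).
$$

The same inequality is immediate when $F_{\theta,q}(v)=1$. Since $W_q\le1/K$,

$$
\operatorname{gap}(p)\le\max_x\big(W_p(x)-W_q(x)\big)\le\mathbb E_\theta\,e(F_\theta).
$$

All iterates have full support because $\beta>0$. Jensen's inequality, Lemma 3 and Lemma 2(b) now give

$$
c\operatorname{gap}(p_t)^3\le D(q\|p_t)-D(q\|p_{t+1}). \tag{14}
$$

Sum over $t$ and use $D(q\|p_0)\le\log(1/\min_xp_0(x))$. This proves the stated bound with $C=1/c$.

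**Convergence.** The gap tends to zero, so any limit point $q'$ of $(p_t)$ is optimal. By (14), applied with $q'$ in place of $q$, the sequence $D(q'\|p_t)$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Therefore $p_t\to q'$. ∎
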